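# Universality of Opinion Dynamics under Social Pressure with Three Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interacting Pólya urn model of Jadbabaie, Makur, Mossel, and Salhab, each agent has a fixed inherent opinion, and its public declarations are pulled toward those of its neighbors. With two opinions, the frequencies of declared opinions are known to approach equilibrium on undirected networks. We prove that three opinions allow essentially arbitrary behavior. Fix any common honesty parameter $\gamma>1$ and any smooth vector field pointing into the cube $[0,1]^m$. We construct a finite, connected, unweighted, undirected network in which the truth-telling frequencies of $m$ groups are almost surely asymptotic, on a logarithmic clock, to a single orbit of an arbitrarily small perturbation of this field. The initial point of the orbit is random and has a density. Hence, on suitable networks, polls almost surely cycle, converge to a random limit, or are chaotic. For example, 99% of the agents can hold an opinion whose share of all declarations falls below 1% and rises above 99% infinitely often. Nevertheless, an observer who knows the network and sees individual declarations can always recover the inherent opinions.

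## I. Introduction

Beginning with DeGroot [4], most mathematical work on opinion dynamics has sought to identify the state in which a population settles. When people misreport their views in order to conform, this state also has a statistical use: an observer who knows how it depends on people's true views can try to invert that dependence.

Jadbabaie, Makur, Mossel, and Salhab [1] carried out this program for two opinions on the complete graph. They showed that the running poll of declared opinions has a deterministic limit, which reveals the true proportions unless there is a large majority. Their first proposed extension was to larger opinion alphabets and other graphs, and they identified multi-dimensional dynamics as the main obstacle. Tang, Adler, Ajorlou, and Jadbabaie [2] overcame this obstacle for two opinions by finding a Lyapunov function on undirected networks. Influence in the model is symmetric, preferences are fixed, and no agent is a contrarian, so one might expect their conclusion to hold for any alphabet. We therefore ask: *does a conformist population always settle, and if not, what can its polls do?*

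We show that with three opinions, the polls can imitate any smooth flow that maps a cube into its interior. All agents follow the rule of [1] with the same prescribed honesty parameter. We choose only the graph and the inherent opinions.

### A. Contributions

1. For every $\gamma>1$, we show that every smooth vector field pointing into a cube can be approximated, up to a change of speed, by the mean dynamics of a three-opinion network on an invariant manifold (Theorem 1). The main step produces one-way influence from undirected edges.
2. We show that on such networks, the urn process itself almost surely shadows one orbit of the approximating field, and that the initial point of this orbit has a density (Theorem 2). This gives networks with perpetual reversals, random limits, and almost sure chaos (Corollary 1). In particular, the limiting poll used in [1] need not exist.
3. We show that individual inherent opinions can still be learned on every known network, by adapting the binary estimator of [3] (Proposition 3).

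Our graphs are large and specially designed. We make no claim about typical graphs.

### B. Related Literature

The closest work is [2], [3]. Both papers treat two opinions, with edge weights and heterogeneous honesty parameters. The first proves convergence to the set of equilibria and characterizes consensus. The second gives consistent estimators on known networks, including under consensus. We know of no corresponding results for larger alphabets. The mean dynamics resemble the migration-selection equations surveyed in [8].

The idea of embedding arbitrary dynamics in a restricted class of equations goes back to Smale [5]. It was developed for parabolic equations by Poláčik [6] and for replicator dynamics by Andrade, Frongillo, and Piliouras [7]. These results are deterministic, and they choose the nonlinearity or the payoffs freely. Here the response rule is fixed and the conclusion concerns the random process.

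We use Fenichel's theory of invariant manifolds [14]–[16] and Benaïm's account of stochastic approximation [9]. The principle that quickly decaying noise permits shadowing appears in [9, Section 8]. Stochastic approximations are known to avoid unstable equilibria and certain other unstable sets [9]–[11]. In our setting, the density statement excludes every null set of orbits. Its proof adapts the method of freezing coefficients due to Fournier and Printems [12] and Debussche and Romito [13].

### C. Notational Preliminaries

Let $\Delta$ be the simplex of probability vectors $x=(x(0),x(1),x(2))$, with vertices $e_0,e_1,e_2$. Derivatives and interiors in products of simplices refer to their affine hulls. The letter $C$ denotes constants that may change from line to line.

A set is *invariant* if it is a union of solutions defined for all real times. An *attractor* is a nonempty compact invariant set that attracts a neighborhood of itself. We often use two elementary facts.

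- **(E)** If a $C^1$ function attains its maximum or minimum over a compact invariant set at some point, then its derivative along the vector field vanishes there.
- **(L)** If vector fields converge uniformly to a smooth field, then the limit points of any uniformly bounded family of their invariant sets form a compact invariant set of the limit field.

### D. Outline

Section II presents the model. Section III analyzes the mean dynamics of communities, and Section IV analyzes the urn process. Section V concludes. Proofs are in the appendices.

## II. Formal Model and Goals

Consider a connected undirected graph on a set $V$ of $N$ agents, with a self-loop at each vertex and no multiple edges. Let $\mathcal N_v$ be the neighborhood of $v$. Each agent has an *inherent opinion* $\phi_v\in\{0,1,2\}$. The *honesty parameter* $\gamma>1$ is fixed throughout.

Let $\mathcal F_n$ be generated by the declarations made before time $n$. Given $\mathcal F_n$, the agents independently draw *declared opinions* $\psi_{v,n}$ with laws
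$$p_{v,n}(k)=\frac{a_{v,n}(k)}{\sum_l a_{v,n}(l)},\qquad a_{v,n}(k)=1+\gamma^{\mathbb 1\{k=\phi_v\}}\sum_{t<n}\sum_{u\in\mathcal N_v}\mathbb 1\{\psi_{u,t}=k\}.\tag{1}$$
With two opinions, this is the model of [1].

Put $X_{v,n}=\frac1n\sum_{t<n}e_{\psi_{v,t}}$, and let $\mu_{v,n}$ be the average of $X_{u,n}$ over $u\in\mathcal N_v$. Define $f_k:\Delta\to\Delta$ by
$$f_k(\mu)(l)=\frac{\gamma^{\mathbb 1\{l=k\}}\mu(l)}{1+(\gamma-1)\mu(k)}.$$
Then, entrywise,
$$p_{v,n}=f_{\phi_v}(\mu_{v,n})+O(1/n),\qquad p_{v,n}\ge\frac{n}{n+3}\,f_{\phi_v}(\mu_{v,n}).\tag{2}$$
Fix $\Lambda\ge1$, depending only on $\gamma$, such that each $f_k$ is $(\Lambda-1)$-Lipschitz.

Our goals are to:

1. Determine the possible long-run behaviors of the *poll* $\hat\Psi_n=\frac1N\sum_vX_{v,n}$, and of polls of groups of agents.
2. Decide whether inherent opinions remain learnable when polls do not converge.

## III. Analysis of Mean Dynamics on Communities

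We first work with weighted networks of homogeneous communities. Section IV converts these into unweighted graphs.

**Definition 1 (Blueprint).** A *blueprint* consists of a finite set $\mathcal C$ of communities, opinions $\phi_c$ for $c\in\mathcal C$, and a symmetric matrix $A$ of positive rational weights. Write $d_c=\sum_{c'}A_{cc'}$ and $W_{cc'}=A_{cc'}/d_c$. We require three *anchor* communities $o_0,o_1,o_2$ with $\phi_{o_k}=k$ and $W_{o_ko_k}>(\gamma+1)/(2\gamma)$.

The mean dynamics of a blueprint on $\Delta^{\mathcal C}$ are
$$\dot x_c=G_c(x)\triangleq f_{\phi_c}\Big(\sum_{c'}W_{cc'}x_{c'}\Big)-x_c.\tag{3}$$
The anchors keep all opinions present. Indeed, with $\theta=\min_k 2\gamma W_{o_ko_k}/(\gamma+1)>1$,
$$f_k(\mu)(k)\ge\theta s\quad\text{whenever }0\le s\le\tfrac12\text{ and }\mu(k)\ge W_{o_ko_k}s.\tag{4}$$
So $\Omega=\{x\in\Delta^{\mathcal C}:x_{o_k}(k)\ge\frac12\text{ for all }k\}$ is forward invariant. Let $\mathcal A$ be its largest invariant subset. This compact set attracts $\Omega$ uniformly, and by (E) it lies in the interior of $\Omega$.

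A smooth field $F$ on $[0,1]^m$ is *admissible* if $F_i>0$ on $\{y_i=0\}$ and $F_i<0$ on $\{y_i=1\}$ for every $i$. A number $\delta>0$ is a *margin* of $F$ if these inequalities hold on $\{y_i\le\delta\}$ and $\{y_i\ge1-\delta\}$, respectively. We write $Q_\delta=(\delta,1-\delta)^m$, with the dimension understood from context.

**Definition 2 (Reduction).** Let $\pi$ be a coordinate projection onto $\mathbb R^m$, and let $\tilde F$ be a field on an open box $Q$. A *$C^r$ reduction* of a field $G$ to $\tilde F$ with *speed* $\kappa>0$ consists of an open set $O$ and $C^r$ maps $\sigma:Q\to O$ and $\Pi:O\to Q$ such that
$$\pi\circ\sigma=\Pi\circ\sigma=\mathrm{id},\qquad G\circ\sigma=\kappa\,D\sigma\,\tilde F,\qquad D\Pi\,G=\kappa\,\tilde F\circ\Pi.\tag{5}$$

Thus $\sigma$ embeds the dynamics of $\kappa\tilde F$, and $\Pi$ maps nearby solutions of $G$ to solutions of $\kappa\tilde F$. Reductions can be restricted to smaller boxes. They can also be composed, in which case their speeds multiply.

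**Definition 3 (Realizability).** An admissible field $F$ is *realizable* if the following holds for every margin $\delta$, every $r\ge1$, and every $\epsilon>0$. There are a blueprint, distinct communities $c_1,\dots,c_m$, and a $C^r$ reduction of (3) to a field $\tilde F$ on $Q_\delta$, with $\pi(x)=(x_{c_i}(\phi_{c_i}))_{i\le m}$, such that
$$\|\tilde F-F\|_{C^r(Q_\delta)}<\epsilon,\qquad\kappa<\epsilon,\qquad\mathcal A\subset\sigma(Q_\delta)\subset\Omega.$$

To verify $\mathcal A\subset\sigma(Q_\delta)$, it suffices to have $\mathcal A\subset\sigma(Q)$ for a larger box on which $\tilde F$ is close to $F$. Indeed, $\pi(\mathcal A)\subset[0,1]^m$ is then invariant for $\tilde F$, so it lies in $Q_\delta$ by (E). It is also immediate that positive multiples and admissible $C^\infty$ limits of realizable fields are realizable.

Our constructions separate time scales. Let $S=\{\sigma^0(y)\}$ be a smooth graph of equilibria of a smooth field $G^0$, where $\pi\circ\sigma^0=\mathrm{id}$. It is *normally attracting* if at each of its points, $DG^0$ has $\operatorname{codim}S$ eigenvalues with negative real part. Given a smooth perturbation $G^1$, the equations
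$$DG^0\,\sigma^1+G^1=D\sigma^0\,\bar F,\qquad\pi\sigma^1=0\tag{6}$$
along $S$ then determine $\sigma^1(y)$ and the *slow field* $\bar F(y)$. One computes $\bar F$ by applying left null vectors of $DG^0$ to (6).

**Lemma 1 (Slow Manifolds).** *Let $S$ be normally attracting over a neighborhood of a closed box $B$. Suppose that $G^\eta=G^0+\eta G^1+o(\eta)$ in $C^{r+2}$ near $\sigma^0(B)$. There is an open box $Q\supset B$ such that for all small $\eta>0$:*

1. *$G^\eta$ has a $C^r$ reduction with speed $\eta$ to a field on $Q$, and this field tends to $\bar F$ in $C^r(Q)$ as $\eta\to0$.*
2. *Its embedding is $\sigma^\eta=\sigma^0+\eta\sigma^1+o(\eta)$, uniformly on $Q$. The image of $\sigma^\eta$ contains every compact invariant set in a fixed neighborhood of $\sigma^0(B)$.*

**Lemma 2 (Elimination).** *Let $F^\eta=F^0+\eta F^1$ be realizable on $[0,1]^{m+m'}$ for every $\eta>0$. Suppose that $F^0$ has a normally attracting graph of equilibria $S\subset(0,1)^{m+m'}$ over $(0,1)^m$, whose slow field extends to an admissible field $\bar F$. Suppose also that for some $\delta_0>0$:*

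1. *For all $\eta>0$, every compact invariant set of $F^\eta$ lies in $Q_{\delta_0}$.*
2. *Every compact invariant set of $F^0$ in $\overline{Q_{\delta_0}}$ lies in $S$.*

*Then $\bar F$ is realizable.*

Both lemmas are proved in Appendix A.

Our basic component is a *filter*. It is a pair of communities with different inherent opinions $k$ and $l$ that listen almost exclusively to each other. The map $f_k\circ f_l$ multiplies the weights of both $k$ and $l$ by $\gamma$. The pair therefore suppresses the third opinion and is exactly neutral between $k$ and $l$. Weak outside influence decides the balance between these two.

**Proposition 1 (Filters).** *For $i\le m$, take opinions $k_i\ne l_i$, a number $M_i>0$, and a vector $w_i\in(0,\infty)^3$. Let $(B_{ij})$ be symmetric and nonnegative, with zero diagonal. Put*
$$Z(y)=y+\gamma(1-y),\qquad u_i=w_i+\sum_jB_{ij}\big(y_je_{k_j}+(1-y_j)e_{l_j}\big).$$
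*Then the following field is realizable, with $\phi_{c_i}=k_i$:*
$$\dot y_i=\frac{Z(y_i)}{2\gamma M_i}\big[\gamma\,u_i(k_i)(1-y_i)-u_i(l_i)\,y_i\big].\tag{7}$$

Proposition 1 is proved in Appendix B. Because of the factor $\gamma$ in brackets, a link carrying opinion $k_i$ balances a link carrying $l_i$ that is $\gamma$ times heavier. With three opinions, we can arrange filters in a ring so that consecutive filters share exactly one opinion. The link weights can then grow geometrically along one half of the ring and shrink along the other.

Such a ring stores a single number. It responds to outside edges at its light end, and almost ignores edges of the same weight at its heavy end. An undirected edge between the heavy end of one ring and the light end of another therefore acts in essentially one direction.

**Proposition 2 (Directed Influence).** *Let $\omega(y)=Z(y)Z(1-y)/(1+\gamma)$. For any affine functions $U_i^+,U_i^-$ that are positive on $[0,1]^m$, the field*
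$$\dot y_i=\omega(y_i)\big[U_i^+(y)(1-y_i)-U_i^-(y)\,y_i\big]\tag{8}$$
*is realizable, with all $\phi_{c_i}=0$.*

Proposition 2 is proved in Appendix C. Fast coordinates in (8) compute the ratios $U_i^+/(U_i^++U_i^-)$, and these ratios suffice to approximate every positive smooth function.

**Theorem 1 (Realization).** *For every $\gamma>1$, every admissible field is realizable, with all $\phi_{c_i}=0$.*

Theorem 1 is proved in Appendix D.

## IV. Analysis of the Urn Process on Unweighted Graphs

We now return to the process (1). Joining communities by pseudorandom graphs turns weights into edge densities and keeps the members of each community synchronized.

**Lemma 3 (From Blueprints to Graphs).** *Fix a blueprint and positive integers $N_c$. There is a connected graph, partitioned into communities of sizes proportional to $N_c$ and with inherent opinions $\phi_c$, that is regular if $N_c$ is proportional to $d_c$. The vector $x_n\in\Delta^{\mathcal C}$ of community averages of the $X_{v,n}$ has the following properties.*

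1. *It satisfies*
$$x_{n+1}=x_n+\frac1{n+1}\big(G(x_n)+\xi_{n+1}+\rho_n\big),\tag{9}$$
*where the $\xi_{n+1}$ are bounded martingale differences with conditional covariance $\Sigma(x_n)+\rho_n'$. The function $\Sigma$ is smooth, and it is positive definite on $\Omega$. The errors are $\mathcal F_n$-measurable, and $\mathbb E[|\rho_n|+|\rho'_n|]\le C/n$. For $n\ge n_0$, the same bound holds conditionally on any history of length $n_0$ in which the members of each community made identical declarations.*
2. *Almost surely, $\operatorname{dist}(x_n,\mathcal A)\to0$.*

Lemma 3 is proved in Appendix E. Given disjoint sets $V_1,\dots,V_m$ of agents with inherent opinion $0$, define their truth-telling frequencies $Y_n\in[0,1]^m$ by
$$Y_{i,n}=\frac1{|V_i|}\sum_{v\in V_i}X_{v,n}(0).$$
We can now state the main result.

**Theorem 2 (Universality).** *Fix $\gamma>1$, integers $m,r\ge1$, and $\epsilon>0$. Let $F$ be a smooth, compactly supported field on $\mathbb R^m$ whose restriction to $[0,1]^m$ is admissible. There are a finite connected graph, inherent opinions in $\{0,1,2\}$, sets $V_1,\dots,V_m$ as above, a number $\kappa>0$, and a compactly supported field $\tilde F$ with flow $\Theta$ and $\|\tilde F-F\|_{C^r}<\epsilon$, such that:*

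1. *There is a random point $\Xi\in\mathbb R^m$ whose orbit almost surely enters and remains in $[0,1]^m$, and*
$$\lim_{n\to\infty}\big|Y_n-\Theta_{\kappa\log n}(\Xi)\big|=0\quad a.s.$$
2. *The law of $\Xi$ is absolutely continuous with respect to Lebesgue measure.*
3. *For every attractor of $\tilde F$ in $[0,1]^m$, the sequence $Y_n$ approaches that attractor with positive probability.*

*The graph can be chosen to be regular. Alternatively, it can be chosen so that $|V_1|\ge(1-\epsilon)N$.*

Theorem 2 is proved in Appendix F. Parts 1 and 2 turn asymptotic statements about Lebesgue-almost every orbit of $\tilde F$ into almost sure statements about the urn process. When $|V_1|\ge(1-\epsilon)N$, these describe the poll of the whole population, since $|\hat\Psi_n(0)-Y_{1,n}|\le\epsilon$.

**Corollary 1 (Behavior of Polls).** *Fix $\gamma>1$ and $\epsilon>0$. Each of the following occurs on some connected three-opinion network in which $|V_1|\ge(1-\epsilon)N$, so that at least this many agents have inherent opinion $0$.*

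1. *Almost surely, $\liminf_n\hat\Psi_n(0)<\epsilon$ and $\limsup_n\hat\Psi_n(0)>1-\epsilon$.*
2. *Given distinct $s_1,\dots,s_J\in(0,1)$, the sequence $Y_{1,n}$ converges almost surely. Its limit takes exactly $J$ values, each with positive probability, and the $j$th value is within $\epsilon$ of $s_j$.*
3. *With $m=3$, the measures $\frac1{\log n}\sum_{t=1}^n\frac1t\delta_{Y_t}$ almost surely converge weakly to a deterministic measure. This limit is the Sinai-Ruelle-Bowen measure of a hyperbolic attractor of $\tilde F$, and it has positive entropy.*

Corollary 1 is proved in Appendix G. It shows that with three opinions, inference on general graphs cannot rely on a limiting poll. A local comparison of what each agent says with what it hears does not need one. Let $m_{v,t}(k)$ be the number of declarations of $k$ that $v$ has observed before time $t$, and set
$$\nu_{v,t}(k)=\frac{1+m_{v,t}(k)}{\sum_l(1+m_{v,t}(l))},\qquad T_{v,n}(k)=\frac{\sum_{t<n}\big(\mathbb 1\{\psi_{v,t}=k\}-\nu_{v,t}(k)\big)}{\sum_{t<n}\nu_{v,t}(k)\big(1-\nu_{v,t}(k)\big)}.$$
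For two opinions, the sign of the numerator is, up to initial conditions, the estimator of [3].

**Proposition 3 (Individual Opinions).** *On every graph and for every $\gamma>1$, almost surely $\arg\max_kT_{v,n}(k)=\phi_v$ for all $v$ and all large $n$.*

The proof is in Appendix H. The estimator uses the graph but not $\gamma$.

## V. Conclusion and Future Work

On undirected networks, two opinions lead to equilibrium [2], whereas three allow any inward-pointing smooth flow on a cube, up to a small perturbation and a change of clock. This holds for every common honesty parameter $\gamma>1$. So the multi-dimensional obstacle identified in [1] is intrinsic for three opinions: no Lyapunov argument can prove convergence on all graphs. Inference from individual declarations nevertheless remains possible.

Our construction gives no useful bounds on the size of the graph or on the speed $\kappa$. It would be interesting to find the smallest nonconvergent network for a given $\gamma$. We also do not know whether universality holds under a degree bound independent of $F$, or whether polls converge on typical sparse random graphs.

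## Appendix A. Proofs of Lemmas 1 and 2

We use the following case of the persistence and stable foliation theorems [14], [15], [16, Theorem 4.1].

> Let $\mathbb T^m\times\{0\}$ be a normally attracting torus of equilibria of a smooth field. Every field sufficiently close in $C^{r+2}$ has an invariant graph over $\mathbb T^m$. This graph tends to zero in $C^{r+1}$ with the perturbation, and it contains every invariant set in a fixed neighborhood of the torus. Near the graph, projection along the stable fibers is $C^r$ and commutes with the flow.

The rate conditions needed for this smoothness hold because the tangential rates tend to zero with the perturbation, while the normal rates stay bounded away from zero.

*Lemma 1:* Choose coordinates $(y,z)$, with $y$ given by $\pi$, in which $S=\{z=0\}$. Write
$$G^\eta=(Pz+\eta g_\eta,\ Jz+\eta h_\eta).$$
Here $P$ and $J$ are smooth matrix functions of $(y,z)$, the eigenvalues of $J(y,0)$ have negative real part, and $(g_\eta,h_\eta)\to G^1=(g,h)$ in $C^{r+2}$.

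Place $B$ in a large flat torus. Take a smooth map $\iota$ from this torus to a small neighborhood of $B$ that is the identity near $B$. Apply the quoted theorem to the fields $G^\eta(\iota(y),z)$, and restrict to a neighborhood of $B$ on which $\iota$ is the identity. This gives an invariant graph $z=\zeta_\eta(y)$, the map $\Pi$, and the statement about invariant sets. Invariance of the graph means
$$(J-D\zeta_\eta P)\,\zeta_\eta=-\eta\,(h_\eta-D\zeta_\eta\,g_\eta).$$
Since $\zeta_\eta\to0$ in $C^{r+1}$, we obtain $\zeta_\eta/\eta\to-J^{-1}h$ in $C^r$. The field on the graph, divided by $\eta$, is $P\zeta_\eta/\eta+g_\eta$, which tends to $g-PJ^{-1}h$. These limits solve (6). ∎

*Lemma 2:* Fix $r$ and a margin $\delta$ of $\bar F$. We may assume $\delta<\delta_0$. For each $\eta$, choose a margin of $F^\eta$ smaller than $\eta$. Realize $F^\eta$ with this margin by a field $\tilde F^\eta$, with speed and $C^{r+2}$ error below $\eta^2$.

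The projection $\mathcal B^\eta$ of the corresponding set $\mathcal A$ is compact and invariant for $\tilde F^\eta$. By (L) and hypothesis 1, we can decrease the error, for each fixed $\eta$, until $\mathcal B^\eta\subset Q_{\delta_0}$. By (L) and hypothesis 2, all limit points of $\mathcal B^\eta$ as $\eta\to0$ then lie in $S\cap\overline{Q_{\delta_0}}$.

Apply Lemma 1 to $\tilde F^\eta=F^0+\eta F^1+o(\eta)$ over $B=\overline{Q_\delta}$. For small $\eta$, the resulting graph contains $\mathcal B^\eta$ and lies in the domain of $\tilde F^\eta$. Composing the two reductions and restricting to $Q_\delta$ proves the claim. ∎

## Appendix B. Proof of Proposition 1

*Construction:* Filter $i$ has an outer community $c_i$ with opinion $k_i$ and an inner community with opinion $l_i$. These are joined with weight $M_i/\eta$. Join $c_i$ to $c_j$ with weight $B_{ij}$, and to the anchor $o_k$ with weight $w_i(k)$. Give each anchor self-weight $1/\eta$, and join distinct anchors with weight $1$. All other weights are zero.

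Finally, change each weight by at most $\eta$, symmetrically, so that it is positive and rational. This changes $W$ by $O(\eta^2)$. For small $\eta$, we obtain a blueprint whose field is $G^0+\eta G^1+O(\eta^2)$.

Consider one filter and drop its index. Let $a,b\in\Delta$ be its outer and inner states, and let $j$ be the opinion other than $k$ and $l$. Under $G^0$, all filters and anchors decouple:
$$\dot a=f_k(b)-a,\qquad\dot b=f_l(a)-b,\qquad\dot x_{o}=f_{\phi_o}(x_o)-x_o.$$
There is a graph $S$ of equilibria over a neighborhood of $[0,1]^m$, given by
$$a=ye_k+(1-y)e_l,\qquad b=\frac{ye_k+\gamma(1-y)e_l}{Z(y)},\qquad x_o=e_{\phi_o}.$$

*Normal attraction:* Put $f(s)=\gamma s/(1+(\gamma-1)s)$. On the face $a(j)=b(j)=0$,
$$\dot a(k)=f(b(k))-a(k),\qquad\dot b(k)=f^{-1}(a(k))-b(k).\tag{10}$$
Along $S$, the Jacobian of (10) has eigenvalues $0$ and $-2$. The linearization in the coordinates $(a(j),b(j))$ is autonomous, with matrix
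$$\begin{pmatrix}-1&Z(y)/\gamma\\1/Z(y)&-1\end{pmatrix}\tag{11}$$
and eigenvalues $-1\pm\gamma^{-1/2}<0$. At an anchor, the two coordinates that vanish on $S$ have Jacobian $(\gamma^{-1}-1)I$. Hence $S$ is normally attracting.

*Slow field:* For $0<y<1$, put $\lambda_a=\log(a(k)/a(l))$ and $\lambda_b=\log(b(k)/b(l))$. Under $G^0$,
$$\dot\lambda_a=\frac{f_k(b)(l)}{a(l)}\big(\gamma e^{\lambda_b-\lambda_a}-1\big),\qquad\dot\lambda_b=-\frac{f_l(a)(k)}{b(k)}\big(\gamma e^{\lambda_b-\lambda_a}-1\big).$$
On $S$, both fractions equal $1$ and the common factor vanishes. So the differential of $\lambda_a+\lambda_b$ is a left null vector of $DG^0$. To first order in $\eta$, the outer community hears a vector proportional to $b+\eta u/M$, and the inner community is unperturbed. Applying the null vector to (6) gives
$$\frac{2\bar F}{y(1-y)}=\frac1M\left(\frac{u(k)}{b(k)}-\frac{u(l)}{b(l)}\right).$$
This is (7). It extends to $y\in\{0,1\}$ by continuity.

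*Location of $\mathcal A$:* Let $s=a(k)+b(l)+\sqrt\gamma\,(b(k)+a(l))$. In the perturbed system, each community of the filter gives weight at least $1-C\eta$ to its partner. The denominators in $f_k$ and $f_l$ are at most $1+C(s+\eta)$. Hence on $\Omega$,
$$\dot s>\big(\sqrt\gamma\,(1-C(s+\eta))-1\big)s,$$
where the inequality is strict because of the anchors. By (E), there is $s_0>0$ such that $s\ge s_0$ on $\mathcal A$ for all small $\eta$.

Let $\mathcal A^0\subset\Omega$ be the set of limit points of these sets as $\eta\to0$. It is invariant for $G^0$ by (L), and $s\ge s_0$ on it. We show that $\mathcal A^0\subset S$. First, (E) gives $x_o=e_{\phi_o}$ on $\mathcal A^0$, since $f(t)>t$ on $[\frac12,1)$. Next, under $G^0$,
$$\frac{d}{dt}\big(a(j)+b(j)\big)=-\frac{(\gamma-1)b(j)b(k)}{1+(\gamma-1)b(k)}-\frac{(\gamma-1)a(j)a(l)}{1+(\gamma-1)a(l)}\le0.$$
Suppose that $a(j)+b(j)$ has a positive maximum on $\mathcal A^0$. It is then constant along the backward orbit of a maximizer. On this orbit, neither $a(j)$ nor $b(j)$ can vanish, since a vanishing one would have positive derivative, contrary to (E). Thus $b(k)=a(l)=0$ along the orbit. Their differential equations force $a(k)=b(l)=0$, which contradicts $s\ge s_0$.

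Therefore (10) holds on $\mathcal A^0$. For $D=a(k)-f(b(k))$, it gives $\frac d{dt}D^2\le-2D^2$, because $f^{-1}(a(k))-b(k)$ has the sign of $D$. So $D=0$ by (E), and $\mathcal A^0\subset S$.

*Conclusion:* Lemma 1 with $B=[0,1]^m$ now gives every requirement of Definition 3 except $\sigma^\eta(Q_\delta)\subset\Omega$. For this, only the coordinates that vanish on $S$ need checking. The components of $G^1$ are positive for $a(j)$ and for the vanishing anchor coordinates, and zero for $b(j)$. The negative of the inverse of (11) has positive entries, and $\gamma^{-1}-1<0$. So (6) shows that all these coordinates of $\sigma^1$ are positive on $\overline{Q_\delta}$. Part 2 of Lemma 1 completes the proof. ∎

## Appendix C. Proof of Proposition 2

*Rings:* Let $L$ be a positive multiple of $6$. For each $i\le m$, build a ring of filters indexed by $t\in\mathbb Z_{2L}$. Let $h(\tau)$ be the distance from $\tau$ to $0$ in $\mathbb Z_{2L}$. Link $\tau$ joins filters $\tau$ and $\tau+1$, has weight $\gamma^{h(\tau)}$, and is labeled with opinion $\tau\bmod3$.

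Filter $t$ lies between links $t-1$ and $t$. Let $k_t$ be the label of its lighter link and $l_t$ the label of its heavier link. Let $M_t$ be half the weight of its lighter link. Two consecutive filters then share only the label of the link between them. Moreover, in (7), the input of each of a filter's two opinions is divided by the weight of its link with that label.

Each filter has one even and one odd link. Let $z_t\in\{y_t,1-y_t\}$ be its share of the label of the even link. Call the ordered pair (even label, odd label) its *type*. Filter $1$ has type $(0,1)$, with $k_1=0$ and $z_1=y_1$. Any six consecutive filters exhibit all six types. Call the filters $L-2,\dots,L+3$ *heavy*. Their links have weight at least $\gamma^{L-3}$.

*Weak edges:* Write each $U_i^\pm$ as a nonnegative combination of the functions $y_j$ and $1-y_j$. For each term, join filter $1$ of ring $i$ to a heavy filter of ring $j$, as follows.

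| Term | Type of heavy filter | Weight |
|---|---|---|
| $w\,y_j$ in $U_i^+$ | $(0,2)$ | $\eta w$ |
| $w(1-y_j)$ in $U_i^+$ | $(2,0)$ | $\eta w$ |
| $w\,y_j$ in $U_i^-$ | $(1,2)$ | $\eta\gamma w$ |
| $w(1-y_j)$ in $U_i^-$ | $(2,1)$ | $\eta\gamma w$ |

Give every filter anchor weights $\eta\gamma^{-L}(1,1,1)$. By Proposition 1, the resulting field $F^\eta=F^0+\eta F^1$ is realizable for every $\eta>0$.

Let $t'$ and $t''$ be the neighbors of $t$ across its even and odd links. Equation (7) becomes
$$\dot z_t=Z_t(z_t)\big[(z_{t'}+\eta u_t^+)(1-z_t)-(1-z_{t''}+\eta u_t^-)z_t\big].$$
Here $Z_t(z)=Z(z)$ if the even link is lighter, and $Z_t(z)=Z(1-z)$ otherwise. The terms $\eta u_t^+$ and $\eta u_t^-$ are the weak inputs of the even and odd labels, divided by the corresponding link weights. Rearranging gives
$$\frac{\dot z_t}{Z_t(z_t)}=(1-z_t)(z_{t'}-z_t)+z_t(z_{t''}-z_t)+\eta\big[u_t^+(1-z_t)-u_t^-z_t\big].\tag{12}$$

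*Hypotheses of Lemma 2:* Retain the coordinate $z_1$ of each ring $i$, and rename it $y_i$. Let $S$ be the graph on which all coordinates of ring $i$ equal $y_i\in(0,1)$. Along $S$, the linearization of $F^0$ on ring $i$ generates an irreducible Markov chain, with reversible measure $1/Z_t(y_i)$. Hence $S$ is normally attracting.

The functions $u_t^\pm$ are positive on the cube and do not depend on $\eta$. Choose $\delta_0$ so that the last bracket in (12) is positive for $z_t\le\delta_0$ and negative for $z_t\ge1-\delta_0$. Applying (E) to the smallest and largest coordinate values on a compact invariant set gives hypothesis 1.

For $\eta=0$, the maximum of $z_t$ over a ring is nonincreasing, and the minimum is nondecreasing. In a compact invariant subset of the open cube, take a point maximizing their difference. Both are constant along its backward orbit. At any earlier time, a coordinate attaining the maximum has zero derivative, so (12) shows that both its neighbors attain the maximum too. All coordinates of the ring are therefore equal. This gives hypothesis 2.

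*Slow field:* The height $h$ of the lighter link takes each value $0,\dots,L-1$ at exactly two filters, and $h(\tau)$ has the parity of $\tau$. So the even link is lighter at exactly $L$ filters, and
$$\sum_t\frac1{Z_t(y)}=\frac L{Z(y)}+\frac L{Z(1-y)}=\frac L{\omega(y)}.$$
Applying the left null vector $(1/Z_t(y_i))_t$ to (6) gives
$$L\bar F_i=\omega(y_i)\Big[(1-y_i)\sum_tu_t^+-y_i\sum_tu_t^-\Big],$$
where the sums run over ring $i$.

Filter $1$ ignores opinion $2$, and its links have weights $1$ and $\gamma$. By the table, its weak edges contribute exactly $U_i^\pm(y)$ to these sums. The weak edges at heavy filters contribute nonnegative affine functions with coefficients $O(\gamma^{-L})$. The anchors contribute positive constants of total size $O(L\gamma^{-L})$.

By Lemma 2, $L\bar F$ is realizable for each $L$. It converges to (8) in $C^\infty$ as $L\to\infty$. ∎

## Appendix D. Proof of Theorem 1

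A *circuit* is a finite sequence of functions
$$h_j(y)=\frac{P_j^+}{P_j^++P_j^-},\qquad j=1,\dots,s,$$
where $P_j^\pm$ are affine functions of $(y,h_1,\dots,h_{j-1})$ that are positive on the whole unit cube of these variables. Its *outputs* are the functions $U(y,h(y))$, where $U$ is affine and positive on $[0,1]^{m+s}$.

*Step 1:* We show that (8) is realizable when all $U_i^\pm$ are outputs. By concatenation, we may assume that they come from one circuit. Proposition 2 realizes the system
$$\dot y_i=\eta\,\omega(y_i)\big[U_i^+(y,h)(1-y_i)-U_i^-(y,h)y_i\big],\qquad\dot h_j=\omega(h_j)\big[P_j^+(1-h_j)-P_j^-h_j\big].$$
Its margins do not depend on $\eta>0$, which gives hypothesis 1 of Lemma 2. For $\eta=0$, the graph $h=h(y)$ consists of equilibria. The Jacobian in $h$ is triangular with negative diagonal there. On any complete orbit in the cube, $y$ is constant, and induction on $j$ gives $h_j=h_j(y)$. So Lemma 2 applies, and its slow field is the required one.

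*Step 2:* Let $\mathcal S$ be the closure of the set of outputs in $C^\infty([0,1]^m)$. It is a convex cone containing $1$, $y_i$, and $1-y_i$. If $u,v\in\mathcal S$ are positive, then appending one function to a circuit and taking limits shows that $u/(u+v)\in\mathcal S$. Consequently, $\mathcal S$ contains
$$\frac uv=\lim_{\lambda\downarrow0}\frac1\lambda\cdot\frac{\lambda u}{\lambda u+v}\qquad\text{and}\qquad uv=\frac{u}{1/v}.$$
By another limit, $\mathcal S$ is closed under all products. It therefore contains the Bernstein polynomials of every positive smooth function. These converge together with all derivatives, so $\mathcal S$ contains every positive smooth function.

*Step 3:* Given an admissible $F$, put
$$U_i^+=Cy_i+\frac{F_i}{\omega(y_i)},\qquad U_i^-=C(1-y_i)-\frac{F_i}{\omega(y_i)}.$$
Admissibility makes both functions positive for large $C$. With these choices, (8) equals $F$. By Steps 1 and 2, $F$ is a $C^\infty$ limit of realizable fields. ∎

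## Appendix E. Proof of Lemma 3

*Construction:* Choose a positive integer $J$ such that all $s_{cc'}=JA_{cc'}/(N_cN_{c'})$ are integers. Let $q$ be a power of $2$ exceeding $4\Lambda$ and all $s_{cc'}$. Choose sets $S_{cc'}=S_{c'c}\subset\mathbb F_q$ of size $s_{cc'}$ that contain $0$.

Community $c$ consists of $N_c$ copies of $\mathbb F_q^3$. Join an agent of $c$ labeled $t$ to an agent of $c'$ labeled $t'$ if
$$t_1t_2'+t_2t_1'+t_3+t_3'\in S_{cc'}.$$
This relation is symmetric and reflexive. Each agent of $c$ has $Jq^2A_{cc'}/N_c$ neighbors in $c'$, which is a fraction $W_{cc'}$ of its neighborhood. Its degree is $Jq^2d_c/N_c$, which proves the claim about regularity.

Consider the operator that averages a function on $c'$ over the neighbors of each agent of $c$. It preserves constants and means. We claim that on functions of mean zero, it has norm at most $1/q$ in the root-mean-square norms. We may first average over copies, and treat each element of $S_{cc'}$ separately. Decompose functions according to the additive characters $\chi$ of the third coordinate. On the component with $\chi$ trivial, the operator takes the mean. On every other component, it acts as $\pm q^{-2}$ times the matrix $(\chi(t_1t_2'+t_2t_1'))$. This matrix has order $q^2$ and orthogonal rows of norm $q$, which proves the claim.

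Let $P$ subtract community means, and put $\|X\|^2=\sum_cd_c|c|^{-1}\sum_{v\in c}|X_v|^2$. If $\mu$ is the vector of neighborhood averages of $X$, then the claim, Jensen's inequality, and the symmetry of $A$ give
$$\|P\mu\|\le\|PX\|/q.\tag{13}$$
A function equal to its neighborhood averages is therefore constant on each community. It is then constant, since $W$ is positive. So the graph is connected.

*Part 1:* By (2), (13), and $q>4\Lambda$, we have $\|Pp_n\|\le\frac14\|PX_n\|+C/n$. Since $X_{v,n+1}=(nX_{v,n}+e_{\psi_{v,n}})/(n+1)$, it follows that
$$\mathbb E\big[\|PX_{n+1}\|^2\mid\mathcal F_n\big]\le\Big(1-\frac3{2(n+1)}\Big)\|PX_n\|^2+\frac C{(n+1)^2}.$$
Induction gives $\mathbb E\|PX_n\|^2\le C/n$. The same constant works conditionally on any history with $PX_{n_0}=0$.

The average declaration of community $c$ has conditional mean $|c|^{-1}\sum_{v\in c}p_{v,n}$. Its conditional covariance is $|c|^{-2}\sum_{v\in c}(\operatorname{diag}p_{v,n}-p_{v,n}p_{v,n}^{\mathsf T})$. Using (2), expand both expressions about the community average of the $\mu_{v,n}$, which is $(Wx_n)_c$. The linear terms cancel, leaving errors $O(\|PX_n\|^2+1/n)$.

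This proves (9) and the error bounds. The matrix $\Sigma(x)$ is block diagonal, with blocks $|c|^{-1}(\operatorname{diag}p-pp^{\mathsf T})$ at $p=f_{\phi_c}((Wx)_c)$. For $x\in\Omega$, each such $p$ has positive entries. So $\Sigma(x)$ is positive definite on the tangent space of $\Delta^{\mathcal C}$.

*Part 2:* The series $\sum_n(\xi_{n+1}+\rho_n)/(n+1)$ converges almost surely. A bounded stochastic approximation with a convergent error series has a compact limit set that is invariant for its mean field [9, Proposition 4.1 and Theorem 5.7]. It suffices to show that $s_n=x_{o_k,n}(k)$ has positive lower limit for each $k$. Then (4) and (E) place the limit set in $\Omega$, and hence in $\mathcal A$.

Put $R_n=1+n|o_k|s_n$, $D_n=R_{n+1}-R_n$, and $\bar D_n=\mathbb E[D_n\mid\mathcal F_n]$. By (1), $\bar D_n\ge1/(Cn)$. The conditional Borel-Cantelli lemma gives $R_n\to\infty$ almost surely.

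Since $D_n\in\{0,\dots,|o_k|\}$, we have $\sum_nD_n^2/R_n^2\le|o_k|^2\sum_{j\ge1}j^{-2}$. This bounds both the second moment of the martingale $\sum_n(D_n-\bar D_n)/R_n$ and the total error in replacing $\log(1+D_n/R_n)$ by $D_n/R_n$. Hence
$$\log\frac{R_n}n-\sum_{t=1}^{n-1}\Big(\frac{\bar D_t}{R_t}-\frac1t\Big)\quad\text{converges almost surely.}\tag{14}$$

If $R_t/t\le\frac12$, then $X_{u,t}(k)\le\frac12$ for every $u\in o_k$. For each $v\in o_k$, apply (4) with $s$ equal to the average of $X_{u,t}(k)$ over the neighbors of $v$ within $o_k$. Summing over $v$ and using (2) yields $\bar D_t\ge\theta(R_t-1)/(t+3)$.

Thus for large $t$, the summand in (14) is nonnegative whenever $R_t/t\le\frac12$. It is always at least $-1$. It follows that $\log(R_n/n)$ is almost surely bounded below, as required. ∎

## Appendix F. Proof of Theorem 2

We may assume $r\ge3$. Put $\alpha=1/(48\Lambda)$. Choose margins $\delta'<\delta$ of $F$, and realize $F$ on $Q_{\delta'}$ by Theorem 1. Use a fixed cutoff, supported in $Q_{\delta'}$ and equal to $1$ on $Q_\delta$, to interpolate between the realized field and $F$. This gives a field $\tilde F$ on $\mathbb R^m$. Restrict the reduction to $Q_\delta$.

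If the realization is accurate enough, then $\|\tilde F-F\|_{C^r}<\epsilon$, the number $\delta$ is a margin of $\tilde F$, and $3\kappa\|D\tilde F\|_\infty\le\alpha$. The variational equations then give
$$|D\Theta_{\kappa t}|+|D^2\Theta_{\kappa t}|\le Ce^{\alpha|t|},\qquad t\in\mathbb R.\tag{15}$$

Take the graph of Lemma 3, and let $V_i$ be community $c_i$, so that $Y_n=\pi(x_n)$. The last assertion of the theorem follows from the freedom to choose the $N_c$. For later use, Doob's inequality and Lemma 3 give
$$\mathbb E\,\Gamma_n\le Cn^{-1/2},\qquad\text{where }\Gamma_n=\sup_{k\ge n}\Big|\sum_{i=n}^k\frac{\xi_{i+1}+\rho_i}{i+1}\Big|.\tag{16}$$

*Part 1:* By (5), $D\Pi$ is surjective on $\mathcal A$. Choose a smooth function $0\le\chi\le1$ that equals $1$ on a compact neighborhood $K$ of $\mathcal A$. Choose it with compact support in the part of $O\cap\operatorname{int}\Omega$ where $D\Pi$ is surjective.

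Let $H_n=\Theta_{-\kappa\log n}\circ\Pi$. By (5), the function $(t,x)\mapsto\Theta_{-\kappa t}(\Pi(x))$ is constant along solutions of (3) in $O$. Taylor's theorem, (9), and (15) therefore give, when $x_n,x_{n+1}\in K$,
$$H_{n+1}(x_{n+1})-H_n(x_n)=\frac{DH_n(x_n)\,\xi_{n+1}}{n+1}+b_{n+1},$$
with $|b_{n+1}|\le Cn^{\alpha-1}(|\rho_n|+1/n)$. Otherwise, set $b_{n+1}=0$.

Let $g_1,g_2,\dots$ be independent uniform vectors in $\{-1,1\}^m$, independent of the urn process. Include $g_1,\dots,g_n$ in $\mathcal F_n$, and define the martingale differences
$$d_{n+1}=\frac{\chi(x_n)DH_n(x_n)\xi_{n+1}+(1-\chi(x_n))g_{n+1}}{n+1}.$$
The auxiliary vectors keep the noise nondegenerate outside $K$. We have
$$|d_{n+1}|\le Cn^{\alpha-1},\qquad\mathbb E|b_{n+1}|\le Cn^{\alpha-2}.\tag{17}$$

Fix $n_0$. Put $\zeta_{n_0}=H_{n_0}(x_{n_0})$ if $x_{n_0}\in K$, and $\zeta_{n_0}=0$ otherwise. Let $\zeta_{n+1}=\zeta_n+d_{n+1}+b_{n+1}$. By (17), the series $\sum_nn^{1/4}(d_{n+1}+b_{n+1})$ converges almost surely. Summation by parts shows that $\zeta_n$ has a limit $\zeta$, and that $|\zeta-\zeta_n|=o(n^{-1/4})$.

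On the event $E_{n_0}=\{x_n\in K\text{ for all }n\ge n_0\}$, we have $\zeta_n=H_n(x_n)$. By Lemma 3, these events increase to an event of probability one. Hence $\Xi=\lim_nH_n(x_n)$ exists almost surely, and it equals $\zeta$ on $E_{n_0}$. By (15),
$$\big|\Pi(x_n)-\Theta_{\kappa\log n}(\Xi)\big|=o(n^{\alpha-1/4}).$$
Since $\Pi=\pi$ on $\mathcal A$, we also have $|Y_n-\Pi(x_n)|\to0$. Finally, $\pi(\mathcal A)\subset Q_\delta$, so the orbit of $\Xi$ enters the cube, which is forward invariant.

*Part 2:* It suffices to prove that $\zeta$ has a density for each fixed $n_0$. Let $\lambda$ be its law. Take an even Schwartz function $\varphi_*$ whose Fourier transform equals $1$ near the origin. Set
$$\varphi(y)=\varphi_*(y)-2^{-m}\varphi_*(y/2),\qquad\varphi_R(y)=R^m\varphi(Ry).$$
Then $\lambda=\lambda*\varphi_*+\sum_{j\ge1}\lambda*\varphi_{2^j}$ in the sense of distributions. We show that this series converges absolutely in $L^1$.

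Given a large $R$, choose $n$ with $R\asymp n^{1/2+2\alpha}$, and put $n'=\lceil n^{1+12\alpha}\rceil$. By duality, it is enough to prove that
$$|\mathbb E\,u(\zeta)|\le Cn^{-2\alpha}\quad\text{for all }u=h*\varphi_R\text{ with }\|h\|_\infty\le1,\tag{18}$$
because the right side is a negative power of $R$. Such functions satisfy $\|D^iu\|_\infty\le CR^i$ for $i\le3$. We proceed in three steps.

First, we truncate. Let $\zeta'=\zeta_n+\sum_{n\le k<n'}d_{k+1}$. By (17),
$$|\mathbb Eu(\zeta)-\mathbb Eu(\zeta')|\le CR\big(n^{\alpha-1}+(n')^{\alpha-1/2}\big)\le Cn^{-2\alpha}.\tag{19}$$

Second, we replace the increments by Gaussian vectors. Define
$$S_k(x)=\frac{\chi(x)^2DH_k(x)\Sigma(x)DH_k(x)^{\mathsf T}+(1-\chi(x))^2I}{(k+1)^2}.$$
By (15), both the norm and the Lipschitz constant of $S_k$ are at most $Ck^{2\alpha-2}$. By (15) for the inverse flow and the choice of $\chi$,
$$S_k(x)\succeq C^{-1}k^{-2-2\alpha}I\quad\text{for all }x\in\Delta^{\mathcal C}.\tag{20}$$
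By Lemma 3, the conditional covariance of $d_{k+1}$ differs from $S_k(x_k)$ by $O(k^{2\alpha-3})$ in $L^1$.

Define the $\mathcal F_n$-measurable sequence $\hat x_n=x_n$, $\hat x_{k+1}=\hat x_k+G(\hat x_k)/(k+1)$, which stays in $\Delta^{\mathcal C}$. The field $G$ is $\Lambda$-Lipschitz in the norm $\max_c|x_c|$. So the discrete Grönwall inequality and (16) give
$$\mathbb E|x_k-\hat x_k|\le C(k/n)^\Lambda n^{-1/2}\le Cn^{-1/4},\qquad n\le k\le n'.$$
The conditional covariance of $d_{k+1}$ is thus within $Ck^{2\alpha-2}n^{-1/4}$ of $S_k(\hat x_k)$ in $L^1$.

Let $\hat d_{k+1}=S_k(\hat x_k)^{1/2}z_k$, where the $z_k$ are standard Gaussian vectors, independent of each other and of everything else. Put $\zeta''=\zeta_n+\sum_{n\le k<n'}\hat d_{k+1}$. Following Lindeberg, write
$$u(\zeta')-u(\zeta'')=\sum_{n\le k<n'}\big[u(T_k+d_{k+1})-u(T_k+\hat d_{k+1})\big],$$
where
$$T_k=\zeta_n+\sum_{n\le i<k}d_{i+1}+\sum_{k<i<n'}\hat d_{i+1}.$$
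Given $\mathcal F_k$ and $(z_i)_{i>k}$, the vector $T_k$ is fixed and both increments are centered. A second-order Taylor expansion gives
$$\begin{aligned}|\mathbb Eu(\zeta')-\mathbb Eu(\zeta'')|&\le C\sum_{k\ge n}\big(R^2k^{2\alpha-2}n^{-1/4}+R^3k^{3\alpha-3}\big)\\&\le C\big(n^{6\alpha-1/4}+n^{9\alpha-1/2}\big)\le Cn^{-2\alpha},\end{aligned}\tag{21}$$
since $\alpha\le1/48$.

Third, we use Gaussian smoothing. For large $R$, we have $n'\ge2n$. By (20), the conditional law of $\zeta''$ given $\mathcal F_n$ is Gaussian with covariance at least $s^2I$, where $s^2=C^{-1}n^{-1-2\alpha}$. Let $p_s$ be the centered Gaussian density with covariance $s^2I$. The Fourier transform of $\varphi$ vanishes near the origin, so $\varphi$ is the Laplacian of a Schwartz function. Moving this Laplacian onto $p_s$ gives
$$|\mathbb Eu(\zeta'')|\le\|\varphi_R*p_s\|_1\le C(Rs)^{-2}\le Cn^{-2\alpha}.$$
Together with (19) and (21), this proves (18).

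*Part 3:* Let $y$ be a point of the attractor. The attractor lies in $Q_\delta$ by (E), and $\sigma$ maps it to an invariant subset of $\Omega$. So $\sigma(y)\in\mathcal A$.

For large $n_0$, choose a history of length $n_0$ in which the members of each community make identical declarations and $|x_{n_0}-\sigma(y)|\le C/n_0$. Like every finite history, it has positive probability. Condition on it. Then (16) and (17) hold for $n\ge n_0$, with constants independent of $n_0$.

We claim that the conditional probability of $E_{n_0}$ tends to $1$. Choose $\epsilon'>0$ such that $K$ contains the $2\epsilon'$-neighborhood of $\mathcal A$. Choose $T\ge1$ such that every solution starting in $\Omega$ stays within $\epsilon'$ of $\mathcal A$ after time $T$. Suppose that $n_0$ is large and $\Gamma_{n_0}$ is small. By Grönwall's inequality, whenever $n_0\le n\le k\le e^{2T}n$, the point $x_k$ is within $\epsilon'$ of the solution of (3) started at $x_n$ and run for time $\log(k/n)$.

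For $k\le e^{2T}n_0$, take $n=n_0$. Since $x_{n_0}$ is close to the invariant set $\mathcal A$, this gives $x_k\in K$. For larger $k$, take $n=\lfloor e^{-T}k\rfloor$. By induction, $x_n\in K\subset\Omega$, so again $x_k\in K$. The claim now follows from (16).

By (17), the conditional expectation of $|\zeta-\zeta_{n_0}|$ is at most $Cn_0^{\alpha-1/2}$. Together with (15) and the claim, this shows that $\Theta_{\kappa\log n_0}(\Xi)\to y$ in conditional probability. The basin of the attractor contains a neighborhood of $y$. So the orbit of $\Xi$ lies in that basin with positive probability, and part 1 completes the proof. ∎

## Appendix G. Proof of Corollary 1

Each $\Theta_t$ is a diffeomorphism. So if $\mathcal Z\subset[0,1]^m$ has Lebesgue measure zero, then Theorem 2 implies that almost surely
$$\Theta_t(\Xi)\in[0,1]^m\setminus\mathcal Z\quad\text{for all large integers }t.\tag{22}$$
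We apply Theorem 2 with $r=3$, a sufficiently small error, and a sufficiently dominant set $V_1$. In each case, we cut $F$ off outside a neighborhood of the cube.

*Part 1:* Let $m=2$ and $w=y-(\frac12,\frac12)$, and take $\varrho<\frac12$ close to $\frac12$. The field
$$F(y)=(-w_2,w_1)+C(\varrho^2-|w|^2)w$$
is admissible for large $C$. It has a hyperbolic source and a hyperbolic periodic orbit $|w|=\varrho$ that attracts every other point of the square. This phase portrait persists under small $C^1$ perturbations. By (22), the limit set of $Y_n$ is almost surely the whole perturbed periodic orbit. On that orbit, the extreme values of the first coordinate are close to $\frac12\pm\varrho$.

*Part 2:* Let $m=1$. Take an admissible polynomial $F$ with simple zeros whose attracting zeros in $[0,1]$ are $s_1,\dots,s_J$. Then $\tilde F$ has exactly $J$ attracting zeros there, close to these points. They attract all of $[0,1]$ except finitely many points. Apply (22) and part 3 of Theorem 2.

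*Part 3:* Add a linearly contracting third coordinate to the field of part 1. The resulting field has a saddle and an attracting periodic orbit. In a trapping solid torus around that orbit, modify the flow so that its return map is Plykin's embedding of a disc into itself [17], as in [18]. This map has a nontrivial hyperbolic attractor that attracts every point except finitely many sources.

The modified flow has a nontrivial hyperbolic attractor. It attracts the whole cube except the stable manifold of the saddle and finitely many repelling periodic orbits. This exceptional set is null, and the description persists under small $C^1$ perturbations.

By the Bowen-Ruelle theorem [19], such an attractor of a $C^2$ flow carries an invariant probability measure of positive entropy, to which the time averages of Lebesgue-almost every orbit in its basin converge. By (22), this almost surely applies to the orbit of $\Xi$. Part 1 of Theorem 2 identifies the limit of these time averages with that of the logarithmic averages in the statement. ∎

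## Appendix H. Proof of Proposition 3

Fix $v$ and drop it from the notation. With $M_t=\sum_l(1+m_t(l))$, equation (1) reads
$$p_t=(1-\lambda_t)\nu_t+\lambda_te_\phi,\qquad\lambda_t=\frac{(\gamma-1)m_t(\phi)}{M_t+(\gamma-1)m_t(\phi)}.$$
Since $\nu_t(k)(1-\nu_t(k))\ge1/(2M_t)$ and $M_t=O(t)$, the denominator of $T_n(k)$ diverges. Also, $p_t\le\gamma\nu_t$ entrywise, so
$$p_t(k)(1-p_t(k))\le\gamma^2\nu_t(k)(1-\nu_t(k)).$$
By the martingale strong law, replacing $\mathbb 1\{\psi_t=k\}$ by $p_t(k)$ therefore changes $T_n(k)$ by $o(1)$ almost surely.

For $k\ne\phi$, we have $p_t(k)\le\nu_t(k)$, so $\limsup_nT_n(k)\le0$. By the conditional Borel-Cantelli lemma, $m_t(\phi)\ge1$ eventually. From then on, $\lambda_t\ge\frac{\gamma-1}{2\gamma}\nu_t(\phi)$. Since $p_t(\phi)-\nu_t(\phi)=\lambda_t(1-\nu_t(\phi))$, we obtain $\liminf_nT_n(\phi)\ge\frac{\gamma-1}{2\gamma}>0$. ∎
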